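# A local Rényi representation for order statistics of U-statistic structure

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We order the $M=\binom nm$ values of a symmetric measurable kernel over an i.i.d. sample. Their common distribution is assumed continuous and is transformed to be uniform. We prove that, at every prescribed central rank, the next $n^\lambda$ normalized spacings are within $O(n^{-\lambda})$ in total variation of independent exponential variables, which are also independent of the order statistic itself. Here $\lambda>0$ is a small constant. The only further assumption is that, near the level concerned, the conditional distribution functions given $j$ arguments are uniformly Hölder of an order larger than $1-j/m$. The result fails for the orders $1-j/m$. We also find a necessary and sufficient condition for the almost sure convergence of the empirical distribution of the spacings to the exponential law.

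*Key-words:* U-statistics, order statistics, spacings, total variation.

RÉSUMÉ. — Sous une condition de Hölder sur les lois conditionnelles du noyau, nous montrons que les espacements d'un processus empirique à structure de U-statistique sont asymptotiquement indépendants et exponentiels à chaque rang central. Nous caractérisons aussi les noyaux de loi continue pour lesquels la répartition empirique des espacements tend vers la loi exponentielle.

## 1. INTRODUCTION

Serfling [18] built his generalized L-statistics from the ordered values of a kernel. Let $X_1,X_2,\ldots$ be i.i.d., let $g$ be a symmetric measurable function of $m\ge2$ arguments, and let

$$W_{n,1}\le\ldots\le W_{n,M},\qquad M=\binom nm,$$

be the ordered values of $g(X_{i_1},\ldots,X_{i_m})$, $1\le i_1<\ldots<i_m\le n$. The Hodges–Lehmann estimator and the quantiles of interpoint distances are examples.

For $m=1$ the theory of order statistics has two main tools. One is the Gaussian approximation of the empirical process. The other is the representation by independent exponential variables (Rényi [16], Pyke [15]). Dehling, Denker and Philipp [5] carried the first over to arbitrary measurable kernels. Under a smoothness condition on the distribution of $g$ they also located $W_{n,k}$ up to an error $O(n^{-3/4}(\log n)^{3/4})$; see Arcones [1] for refinements. Neighbouring order statistics are only about $n^{-m}$ apart, so these results say nothing about their differences.

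This paper gives a local form of the second tool. Under a Hölder condition on the conditional laws of $g$, the spacings following $W_{n,k}$ behave, in total variation, like those of an independent sample of size $M$. This holds for every central rank $k$. The kernel may be discontinuous or degenerate. Our second theorem characterizes the kernels with a continuous distribution for which the spacings are exponential on average over the ranks.

The closest earlier results are the Poisson limit theorems of Silverman and Brown [19] and Barbour and Eagleson [2]. They describe the values near a *non-random level*, and hence also the extremes (Lao and Mayer [11]). They do not determine a spacing of given central rank. To see the difference, remove the $(k+1)$-th smallest point from a uniform sample. The limit at each non-random level is still Poisson, but the $k$-th spacing is no longer exponential. The same difficulty is familiar for random matrices, where the single gap was treated by Tao [20] and by Erdős and Yau [6]. We know of no earlier result at a prescribed central rank, even for $g(x,y)=x+y$.

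One might try to use a local limit theorem for the number of values below a level. For polynomial counts such theorems can fail (Sah and Sawhney [17]; Kwan, Sah, Sauermann and Sawhney [10]), and they can fail under our assumptions. Instead we show that the characteristic function of this count can be large, at a high frequency, only for very few levels.

## 2. NOTATION AND STATEMENT OF RESULTS

The $X_i$ take values in a standard Borel space $\Omega$, and $m$ and $g$ are fixed. Throughout, the distribution function $\mu$ of $g(X_1,\ldots,X_m)$ is assumed continuous. For an $m$-subset $S$ of $\{1,\ldots,n\}$ the variable $Y_S=\mu(g(X_i,\,i\in S))$ is then uniform on $[0,1]$. Put

$$Y_{(k)}=\mu(W_{n,k}),\quad Y_{(0)}=0,\quad Y_{(M+1)}=1,\qquad D_k=M(Y_{(k+1)}-Y_{(k)}).$$

For $1\le j\le m-1$ and $x\in\Omega^j$ let $P_x$ be the law of $\mu(g(x,X_{j+1},\ldots,X_m))$. We write $|I|$ for the length of an interval $I$, and $\ll$ for an inequality up to a constant factor. The variables $\zeta_1,\zeta_2,\ldots$ are independent, standard exponential, and independent of the sample.

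THEOREM 1. — Let $J\subset[0,1]$ be an interval. Suppose that for some $K\ge1$ and $\alpha>0$

$$P_x(I)\le K|I|^{1-\frac jm+\alpha}\tag{2.1}$$

for all $1\le j\le m-1$, all $x\in\Omega^j$ and all intervals $I\subset J$. Let $[a,b]$ lie in the interior of $J$, and put

$$\lambda=\frac{\alpha}{400\,m^2\,2^m},\qquad L=\lfloor n^\lambda\rfloor .$$

Then

$$\max_{aM\le k\le bM}\ \sup_A\ \Big|P\big((Y_{(k)},D_k,\ldots,D_{k+L-1})\in A\big)-P\big((Y_{(k)},\zeta_1,\ldots,\zeta_L)\in A\big)\Big|=O(n^{-\lambda}),\tag{2.2}$$

where $A$ runs through the Borel sets of $\mathbb R^{L+1}$.

*Remark.* — Equivalently, for each such $k$ one can realize independent standard exponential variables $\zeta_1',\ldots,\zeta_L'$, independent of $Y_{(k)}$, so that with probability $1-O(n^{-\lambda})$

$$\mu(W_{n,k+i})=\mu(W_{n,k})+M^{-1}(\zeta_1'+\ldots+\zeta_i'),\qquad 1\le i\le L .$$

The constant in (2.2) may depend on the kernel. We have not tried to optimize $\lambda$.

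*Remark.* — Let $X_1$ be uniform on $[0,1]$, and let $g(x,y)$ be obtained by adding binary digits modulo 2. Every $P_x$ is uniform, so (2.1) holds. Yet the number of values below $1/2$ equals $\binom Z2+\binom{n-Z}2$ with $Z$ binomial. It has standard deviation of order $n$ and is concentrated on about $\sqrt n$ integers. So (2.1) does not imply a local limit theorem.

COROLLARY 2. — Suppose that, in a neighbourhood of a point $y_0$, $\mu$ has a continuous positive density and the variables $g(x_1,\ldots,x_{m-1},X_m)$ have densities bounded uniformly in $x_1,\ldots,x_{m-1}$. Let $k/M\to\mu(y_0)$. Then for every fixed $q$

$$\big(M\mu'(y_0)(W_{n,k+i}-W_{n,k+i-1})\big)_{1\le i\le q}\longrightarrow(\zeta_1,\ldots,\zeta_q)$$

in distribution. If some normalization of $W_{n,k}$ has a limit law, the convergence is joint and the two limits are independent.

Indeed, (2.1) holds near $\mu(y_0)$ with $\alpha=1/m$, and the mean value theorem applies. When $X_1$ has a bounded density, the corollary covers the means $(x_1+\ldots+x_m)/m$ on $\mathbb R$ and the distances $|x_1-x_2|$ on $\mathbb R^d$ (with $y_0>0$), wherever $\mu'(y_0)>0$.

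If we average over the ranks, the exact condition can be found. Let

$$R_n(y)=(M+1)^{-1}\operatorname{card}\{0\le k\le M: D_k\le y\},\qquad Y=Y_{\{1,\ldots,m\}}.$$

THEOREM 3. — For every symmetric measurable kernel with continuous $\mu$ and every $y>0$,

$$\liminf_{n\to\infty}\ M^{-1}\sum_{k=0}^M(D_k-y)^+\ge e^{-y}\quad\text{a.s.}\tag{2.3}$$

Moreover, the following are equivalent.

*i)* $\sup_{y\ge0}|R_n(y)-(1-e^{-y})|\to0$ a.s.

*ii)* $ER_n(y)\to1-e^{-y}$ for every $y>0$.

*iii)* For each $1\le j\le m-1$, as $r\downarrow0$,

$$r^{-(1-\frac jm)}\,P_{(X_1,\ldots,X_j)}\big([Y-r,Y+r]\big)\to0\quad\text{in probability.}\tag{2.4}$$

By (2.3), the spacings are never asymptotically more regular than those of an independent sample. By Lebesgue's differentiation theorem, (2.4) holds whenever almost all $P_x$ are absolutely continuous. For $m=2$ the critical local dimension of the conditional laws is $1/2$.

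EXAMPLE 4. — *The exponential limit in Theorem 1 can fail for $\alpha=0$.* Let $X_i=(X_i',X_i'')$ be uniform on $[0,1]^2$. Arrange the $m$ arguments lexicographically, and define $g$ by interlacing the binary digits of their second coordinates in that order. Then $g$ is uniform.

Given $j$ arguments, a dyadic interval of length $r=2^{-mq}$ has probability at most $2^{-(m-j)q}=r^{1-j/m}$. Hence (2.1) holds on $[0,1]$ with $\alpha=0$. The dyadic interval containing $Y$ has conditional probability at least $\gamma r^{1-j/m}$. Here $\gamma$ is the probability that $m-j$ new arguments leave $X_1,\ldots,X_j$ in the same positions; it is a.s. positive and does not depend on $q$. Thus (2.4) fails, and so does *ii)*. But *ii)* would follow if $D_k$ were asymptotically exponential, uniformly over each central range of $k$.

In the proofs we replace $g$ by $\mu\circ g$. We write $h_t=1\{g\le t\}$, we let $\xi$ be the configuration of the $M$ points $Y_S$, and we put $N(t)=\xi([0,t])$.

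## 3. TWO LEMMAS ON SHORT INTERVALS

In this section (2.1) is assumed. Integrating it over $x$ for $j=1$ shows that $\alpha\le1/m$. It also implies that a.s. no two values $Y_S$ coincide in $J$.

Fix an interval $I\subset J$ of length $\delta$. We allow each index to carry either one or two independent copies of $X_1$. An $m$-set of indices is a *hit* if $g\in I$ for some choice of one copy at each of its indices. Given the observations at $j$ of its indices, an $m$-set is a hit with probability at most

$$2^m\delta\quad(j=0),\qquad 2^mK\delta^{1-\frac jm+\alpha}\quad(1\le j\le m-1).\tag{3.1}$$

A hit is *isolated* if it meets no other hit. When all indices carry two copies, a hit is *simple* if exactly one of the $2^m$ choices gives $g\in I$. Two different choices share at most $m-1$ observations. Hence, for $\delta$ below a constant $\delta_*>0$,

$$P(\text{a given }m\text{-set is a simple hit})\ge2^m\delta\,(1-2^mK\delta^{1/m})\ge\delta .\tag{3.2}$$

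LEMMA 5. — Consider $\ell$ indices, and let $\Lambda\ge\max(1,\ell^m\delta)$. For every integer $v\ge1$, the probability that the non-isolated hits cover more than $2mv$ indices is at most $C_v(\Lambda^2\delta^\alpha)^v$, where $C_v$ depends only on $v$, $m$ and $K$.

*Proof.* — Let $T$ be a set of indices which does not contain all non-isolated hits. Then either some hit meets both $T$ and its complement, or two distinct intersecting hits lie outside $T$. Starting from $T=\emptyset$, we repeatedly add such a hit, or such a pair, to $T$. A step adds at most $2m$ indices, so on the event in question $v$ steps are possible.

We bound the expected number of such sequences. Every chosen hit contains an index not used before, so (3.1) can be applied successively. A hit with $j\ge1$ old indices contributes a factor

$$\ll\ell^{m-j}\delta^{1-j/m+\alpha}\le\Lambda\delta^\alpha .$$

A hit without old indices contributes $\ll\Lambda$. So each step contributes $\ll\Lambda^2\delta^\alpha$. ∎

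We shall use Suen's inequality in the form given by Janson [9, Theorem 2]. In our setting it reads as follows. Let $A\subset\Omega^m$ be a symmetric set of probability $p$, and write $X_S=(X_i)_{i\in S}$. Let $\Delta$ be the sum of $P(X_S\in A,\,X_{S'}\in A)$ over the pairs of distinct intersecting $m$-subsets of $\{1,\ldots,\ell\}$. Then

$$P(X_S\notin A\text{ for all }S)\le\exp\Big(-\binom\ell mp+\Delta e^{2\bar p}\Big),\qquad\bar p=m\binom{\ell-1}{m-1}p .\tag{3.3}$$

The next lemma transfers very small probabilities from the Poisson process to the sample $X_1,\ldots,X_n$. A *matching* is a family of disjoint hits.

LEMMA 6. — Suppose that $\Lambda=M\delta\ge1$ and $\Lambda^2\delta^\alpha\le1$. Let $\Pi$ be a Poisson process of rate $M$ on $I$, and let $\mathcal E$ be a measurable set of finite configurations in $I$. Then

$$P(\text{the values of some maximal matching form a configuration in }\mathcal E)\ll P(\Pi\in\mathcal E)^{1/2}.$$

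*Proof.* — Note that $\Lambda^2\le\delta^{-\alpha}\le M^{1/m}\le n$. There are at most $M^r/r!$ families of $r$ disjoint $m$-sets, and the values of such a family are independent and uniform. If the family is a maximal matching, the other $n-mr$ indices contain no hit. This event is independent of those values.

The other indices contain at least $M(1-m^2r/n)$ sets of size $m$. In (3.3) we have $\Delta\ll\Lambda^2\delta^\alpha\le1$ and $\bar p\le m^2\Lambda/n\ll1$. So the probability in question is

$$\ll\sum_{r\ge0}\frac{M^r}{r!}\,e^{-\Lambda+m^2r\Lambda/n}\int_{I^r}1_{\mathcal E}(\{t_1,\ldots,t_r\})\,dt=E\big(1_{\mathcal E}(\Pi)\,e^{m^2\Lambda\Pi(I)/n}\big).$$

Now apply the Cauchy–Schwarz inequality, noting that

$$Ee^{2m^2\Lambda\Pi(I)/n}=\exp\big(\Lambda(e^{2m^2\Lambda/n}-1)\big)\ll1.\qquad∎$$

## 4. INEQUALITIES FOR MULTILINEAR CHARACTERISTIC FUNCTIONS

For a bounded measurable $w$ on $\Omega^d$ and finitely supported signed measures $\nu_j$ we write

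$$w(\nu_1,\ldots,\nu_d)=\int w\,d\nu_1\cdots d\nu_d .$$

A *dipole* is a random measure $z=\delta_X-\delta_{X'}$, where $X$ and $X'$ are independent copies of $X_1$. For a bounded measurable $\psi:\Omega\to\mathbb R$ put

$$\mathcal D(\psi)=E(1-\cos\psi(z))=1-|Ee^{i\psi(X_1)}|^2\in[0,1].$$

Two elementary facts will be used repeatedly. First, let $Z_j^0,Z_j^1$ ($1\le j\le d$) be independent, with $Z_j^1$ distributed like $Z_j^0$. For every real function $\Phi$, $d$ applications of the Cauchy–Schwarz inequality give

$$|Ee^{i\Phi(Z_1^0,\ldots,Z_d^0)}|^{2^d}\le E\exp\Big(i\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\ldots+\omega_d}\,\Phi(Z_1^{\omega_1},\ldots,Z_d^{\omega_d})\Big).\tag{4.1}$$

This is Weyl's differencing, used for von Mises statistics by Götze [8]; see also [17, Lemma 2.9]. Any summand of $\Phi$ which does not involve all $d$ arguments cancels on the right.

Second, for a symmetric random measure $\nu$ let $\hat\nu(\psi)=Ee^{i\psi(\nu)}$, which is real. Let $\nu_1,\ldots,\nu_d,\nu_j'$ be independent and symmetric. Conditioning on the other arguments shows that

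$$\hat\nu_j\le c\,\hat\nu_j'\quad\text{implies}\quad Ee^{iw(\nu_1,\ldots,\nu_j,\ldots,\nu_d)}\le c\,Ee^{iw(\nu_1,\ldots,\nu_j',\ldots,\nu_d)}.\tag{4.2}$$

DEFINITION 7. — For real $\ell>0$ let $\nu_1,\ldots,\nu_m$ be independent, each a sum of a Poisson($\ell$) number of independent dipoles. Thus $\hat\nu_j=e^{-\ell\mathcal D}$. For a bounded measurable $w$ on $\Omega^m$ put

$$B_\ell(w)=Ee^{iw(\nu_1,\ldots,\nu_m)}.$$

We have $0<B_\ell(w)\le1$, and by (4.2) $B_\ell(w)$ is non-increasing in $\ell$.

LEMMA 8. — For all bounded measurable $w$ and $w'$,

$$B_{2\ell}(w)\,B_{2\ell}(w')\le B_\ell(w-w').$$

*Remark.* — This is a counterpart of the subadditivity of analytic rank over finite fields (Lovett [13]). For two multiples of one kernel it is an inequality of the type used by Bentkus and Götze [3]. We shall apply it to one frequency and two levels.

*Proof.* — The left side equals

$$E\exp\big(iw(\nu_1,\ldots,\nu_m)-iw'(\nu_1',\ldots,\nu_m')\big),$$

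with $2m$ independent measures of parameter $2\ell$. Let $\tilde\nu_1,\ldots,\tilde\nu_m$ be further independent measures of parameter $\ell$. Since $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$,

$$Ee^{i\psi(\nu_j)-i\psi'(\nu_j')}=e^{-2\ell\mathcal D(\psi)-2\ell\mathcal D(\psi')}\le e^{-\ell\mathcal D(\psi-\psi')}=Ee^{i\psi(\tilde\nu_j)-i\psi'(\tilde\nu_j)}.$$

Conditioning on the other pairs, we see that the expectation does not decrease when $(\nu_j,\nu_j')$ is replaced by $(\tilde\nu_j,\tilde\nu_j)$. Doing so for $j=1,\ldots,m$ gives $B_\ell(w-w')$. ∎

We also need a weak bound whose exceptional frequencies do not depend on the kernel. For an integer $u\ge1$ let $\Theta_u$ be the set of real $\vartheta$ such that $\operatorname{dist}(q\vartheta,2\pi\mathbb Z)<u^{-m}$ for some integer $1\le q\le2^mu^{m-1}$. This set has period $2\pi$, and its measure in one period is at most $2^{m+1}/u$.

LEMMA 9. — Let $1\le d\le m$, and let $w$ be bounded and measurable on $\Omega^d$. Suppose that, for independent dipoles, $w(z_1,\ldots,z_d)$ is a.s. an integer of modulus at most $2^d$, and is non-zero with probability at least $p>0$. Let $\nu_1,\ldots,\nu_{d-1}$ be sums of $u$ dipoles and $\nu_d$ a sum of $u^{2m+1}$ dipoles, all independent. Then

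$$Ee^{i\vartheta w(\nu_1,\ldots,\nu_d)}\le C_m(up)^{-1/2}\qquad\text{for }\vartheta\notin\Theta_u .$$

*Proof.* — We iterate the Littlewood–Offord inequality, in the manner of Costello, Tao and Vu [4]. Let $p_j$ be the conditional probability, given $\nu_1,\ldots,\nu_j$, that $w(\nu_1,\ldots,\nu_j,z_{j+1},\ldots,z_d)\ne0$. Thus $p_0\ge p$.

Fix $\nu_1,\ldots,\nu_{j-1}$ with $p_{j-1}\ge q$. Let $\mathcal Z$ be the set of $(z_{j+1},\ldots,z_d)$ for which $w(\nu_1,\ldots,\nu_{j-1},z_j,\ldots,z_d)\ne0$ with probability at least $q/2$ over $z_j$. Then $\mathcal Z$ has probability at least $q/2$.

For a point of $\mathcal Z$, the variable $w(\nu_1,\ldots,\nu_j,z_{j+1},\ldots,z_d)$ is a sum of $u$ independent symmetric terms, each non-zero with probability at least $q/2$. By Erdős [7], a sum of $r\ge1$ non-zero numbers with independent random signs vanishes with probability $\ll r^{-1/2}$. Hence our sum vanishes with probability $\ll(uq)^{-1/2}$. By Markov's inequality it is non-zero on at least half of $\mathcal Z$, so that $p_j\ge q/4$, except with probability $\ll(uq)^{-1/2}$.

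It follows that $p_{d-1}\ge4^{-m}p$ except with probability $\ll(up)^{-1/2}$. Put $\psi=w(\nu_1,\ldots,\nu_{d-1},\cdot)$. Then $\psi(z)$ is an integer of modulus at most $2^mu^{m-1}$. So on this event $\mathcal D(\vartheta\psi)\gg pu^{-2m}$, and the expectation over $\nu_d$ is

$$(1-\mathcal D(\vartheta\psi))^{u^{2m+1}}\le e^{-cup}.\qquad∎$$

## 5. PROOF OF THEOREM 1

We may assume that $J$ is a compact subinterval of $(0,1)$ and that $n$ is large. Choose a compact interval $J'$ in the interior of $J$ which contains $[a,b]$ in its interior. A quantity is called *negligible* if it is $O(n^{-q})$ for every $q$. All estimates below are uniform in the set $A$, the rank, the level and the frequency.

Let

$$A_0=J'\times\{y\in[0,\infty)^L:y_1+\ldots+y_L\le2L\}.$$

Since $\operatorname{Var}(N(t)/M)\ll1/n$, Chebyshev's inequality gives $P((Y_{(k)},\zeta_1,\ldots,\zeta_L)\notin A_0)\ll1/L$ for $aM\le k\le bM$. It therefore suffices to prove (2.2) for $A\subset A_0$.

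Fix such a set $A$. For $t\in[0,1]$ and a finite configuration $\eta$, let $t_1\le t_2\le\ldots$ be the points of $\eta$ greater than $t$, and put

$$f(t,\eta)=1_A\big(t,M(t_1-t),\ldots,M(t_L-t_{L-1})\big)-P\big((t,\zeta_1,\ldots,\zeta_L)\in A\big).$$

The indicator is taken to be zero if there are fewer than $L$ such points. Then $|f|\le1$, and $f(t,\cdot)=0$ for $t\notin J'$. Also, $f(t,\eta)$ depends on $\eta$ only through its points in $(t,t+2L/M]$.

Put $a_k=Ef(Y_{(k)},\xi)$ for $1\le k\le M$, and $a_k=0$ for other integers $k$. We have to show that $|a_k|\ll1/L$. Let

$$H=L^4,\qquad\Psi(\theta)=\sum_ka_ke^{ik\theta}.$$

PROPOSITION 10. — For every set $\mathcal K$ of at most $H$ consecutive integers, $\big|\sum_{k\in\mathcal K}a_k\big|\ll L^3$.

PROPOSITION 11. — We have $\displaystyle\int_{1/H\le|\theta|\le\pi}|\Psi(\theta)|\,d\theta\ll1/L$.

These imply the theorem. Take a smooth function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $\kappa(y)=(2\pi)^{-1}\int\chi(\theta)e^{iy\theta}d\theta$. By Fourier inversion and Proposition 11,

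$$a_k=\frac1{2\pi}\int_{-\pi}^\pi\Psi(\theta)\chi(H\theta)e^{-ik\theta}d\theta+O(1/L)=\frac1H\sum_ja_j\,\kappa\Big(\frac{j-k}H\Big)+O(1/L).$$

The function $\kappa$ and its derivative decrease rapidly. By Proposition 10 and summation by parts, the terms with $qH\le j-k<(q+1)H$ contribute $\ll L^3H^{-1}(1+q^2)^{-1}$. Summing over $q\in\mathbb Z$ gives $|a_k|\ll1/L$.

*Proof of Proposition 10.* — Call $I=(i/M,i'/M]$ a *grid interval* if $i,i'$ are integers, $1\le i'-i\le3H$, and $I^+=(i/M,(i'+2L)/M]\subset J$. Put

$$\Phi_I(\eta)=\sum_{t\in\eta\cap I}f(t,\eta),\qquad\Phi_I^*(\eta)=|\Phi_I(\eta)|+\big|\eta(I)-M|I|\big|.$$

Adding one new point to a configuration without ties changes $\Phi_I^*$ by at most $L+2$.

Let $\Pi$ be a Poisson process of rate $M$ on $I^+$. Cut $I$ into $O(H/L)$ blocks of length $2L/M$, the last possibly shorter. The contribution of a block to $\Phi_I(\Pi)$ has mean $M\int Ef(t,\Pi)\,dt=0$, the integral being over the block. It is bounded by the number of points in the block, so its $L^q$-norm is $\ll L$ for each $q$. The even blocks give independent contributions, and so do the odd ones. The Marcinkiewicz–Zygmund inequality, applied to these contributions and to the centred counts, yields

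$$\|\Phi_I^*(\Pi)\|_q\ll L\sqrt{H/L}=L^{5/2}.$$

Hence $P(\Phi_I^*(\Pi)>L^3)$ is negligible.

Now apply Lemmas 5 and 6 to $I^+$. In both, $\Lambda\ll H$ and $\Lambda^2\delta^\alpha\ll L^{10}n^{-m\alpha}\le1/L$. By Lemma 6, outside a negligible event the values of every maximal matching satisfy $\Phi_I^*\le L^3$. A hit outside a maximal matching is not isolated. By Lemma 5 there are at most $(2mv)^m$ such hits, except with probability $\ll L^{-v}$. Since $v$ is arbitrary, $P(\Phi_I^*(\xi)>2L^3)$ is negligible.

There are only polynomially many grid intervals. So outside a negligible event $\Phi_I^*(\xi)\le2L^3$ for all of them. In that case a grid interval of length $2H/M$ contains more than $H$ points. The points $Y_{(k)}\in J'$ with $k\in\mathcal K$, if there are any, therefore lie in one grid interval. Let $I$ be the smallest such interval. Any other point of $\xi$ in $I$ lies in one of its two end cells of length $1/M$, and each of these contains at most $1+2L^3$ points. Thus $\big|\sum_{k\in\mathcal K}f(Y_{(k)},\xi)\big|\ll L^3$. Taking expectations completes the proof. ∎

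*Proof of Proposition 11.* — We use the parameters

$$\ell_0=\lfloor n/L^2\rfloor,\qquad\sigma=L^{12m}n^{-m},\qquad\rho=L^{-19m/\alpha},\qquad u=\lceil L^{104\,m2^m/\alpha}\rceil .$$

Since $\alpha\le1/2$, the choice of $\lambda$ gives

$$M\sigma/\rho\le L^{25m/\alpha},\qquad\max(L^{12m},\rho^{-2})\le u,\qquad u^{2^{-m-2}}\ge L^{26m/\alpha},\qquad u^{2m+3}\le n .\tag{5.1}$$

A value $Y_S\in J$ has rank $N(Y_S)$. Hence, by symmetry,

$$\Psi(\theta)=M\,E\varphi\big((X_1,\ldots,X_m),\theta\big),\tag{5.2}$$

where, with $t=g(x)$,

$$\varphi(x,\theta)=E\big(f(t,\xi)e^{i\theta N(t)}\,\big|\,(X_1,\ldots,X_m)=x\big).$$

This vanishes unless $t\in J'$. From now on $1/H\le|\theta|\le\pi$.

*Step 1. For $t=g(x)\in J'$,*

$$|\varphi(x,\theta)|\ll n^{-m-1}+B_{\ell_0/4}(\theta h_t)^{2^{-m}}.\tag{5.3}$$

Choose disjoint sets $G_1,\ldots,G_m\subset\{m+1,\ldots,n\}$ of size $\ell_0$, with union $G$. For $i\in G$ write $X_i=X_i^{\omega_i}$, where $X_i^0,X_i^1$ are independent copies of $X_1$ and the $\omega_i$ are independent fair bits. Put $z_i=\delta_{X_i^1}-\delta_{X_i^0}$. Let $\mathcal V$ be the set of indices in $G$ which belong to a hit for the interval $(t,t+2L/M]$.

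If $\operatorname{card}\mathcal V>mv$, we can choose $v$ hits successively, each containing a new index of $G$. Regard $1,\ldots,m$ and the indices of earlier hits as old. A hit with $j$ old indices, $0\le j\le m-1$, can be chosen in $\ll\ell_0n^{m-j-1}$ ways. By (3.1) it has conditional probability $\ll(L/M)^{1-j/m}$. The product of these two quantities is $\ll1/L$. So $P(\operatorname{card}\mathcal V>mv)\ll L^{-v}\ll n^{-m-1}$ for a suitable constant $v$.

Now condition on everything except the bits $\omega_i$, $i\in G\setminus\mathcal V$. This determines $f(t,\xi)$. Apply (4.1) to the $m$ groups of remaining bits. The $2^m$-th power of the modulus of the conditional expectation of $e^{i\theta N(t)}$ is at most the expectation, with the dipoles held fixed, of

$$e^{i\theta h_t(\nu_1,\ldots,\nu_m)},\qquad\nu_j=\sum_{i\in G_j\setminus\mathcal V}(\omega_i-\omega_i')z_i .$$

Here the $\omega_i'$ are further independent fair bits. For fixed dipoles,

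$$\hat\nu_j(\psi)=\prod_{i\in G_j\setminus\mathcal V}\frac{1+\cos\psi(z_i)}2\le2^{\operatorname{card}(G_j\cap\mathcal V)}\prod_{i\in G_j}\frac{3+\cos\psi(z_i)}4 .$$

The last product is the transform of $\nu_j'=\sum_{i\in G_j}\varepsilon_iz_i$, where the $\varepsilon_i$ are independent and equal $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. By (4.2) our bound is at most $2^{\operatorname{card}\mathcal V}\beta$, where $\beta\ge0$ is the conditional expectation of $e^{i\theta h_t(\nu_1',\ldots,\nu_m')}$ given the dipoles.

Unconditionally the $\nu_j'$ are independent, with transforms $(1-\mathcal D/4)^{\ell_0}\le e^{-\ell_0\mathcal D/4}$. So $E\beta\le B_{\ell_0/4}(\theta h_t)$, again by (4.2). Jensen's inequality now gives (5.3).

*Step 2. If $s,t\in J$ and $\sigma\le t-s\le\rho$, then $B_{\ell_0/8}(\theta(h_t-h_s))$ is negligible.*

Put $w=h_t-h_s$, $\delta=t-s$, $r=L^9$, $\ell_1=\lceil\delta^{-1/m}\rceil$ and $\ell=r\ell_1$. Then $\ell\le2n/L^3\le\ell_0/8$. Since $e^{-\ell\mathcal D}\le(1-\mathcal D/2)^\ell$, (4.2) gives

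$$B_{\ell_0/8}(\theta w)\le E\exp\Big(i\theta\sum\varepsilon_{i_1}\cdots\varepsilon_{i_m}\,w(z_{i_1},\ldots,z_{i_m})\Big).\tag{5.4}$$

Here $i_j$ runs through the $j$-th of $m$ disjoint groups of $\ell$ indices. The $z_i$ are independent dipoles, and the independent $\varepsilon_i$ now equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Only hits for the interval $(s,t]$ contribute to the sum, and a simple hit has $w(z_{i_1},\ldots,z_{i_m})=\pm1$.

Split each group into $r$ parts of size $\ell_1$. Let $Z_q$ count the simple hits with one index in the $q$-th part of each group. By (3.2) and (3.1), $EZ_q\ge1$ and $EZ_q^2\ll1$. Hence $P(Z_q\ge1)\ge c>0$. The $Z_q$ are independent, so outside a negligible event the sum contains at least $cr/2$ disjoint simple hits.

Apply Lemma 5 to all $m\ell$ indices. Here $\Lambda\ll L^{9m}$, so $\Lambda^2\delta^\alpha\ll1/L$. Except with probability $\ll L^{-v}$, at most $2mv$ of our disjoint hits fail to be isolated. Outside a negligible event the sum therefore contains at least $cr/4$ isolated simple hits.

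The variables $\varepsilon_i$ of an isolated hit occur in no other non-zero term. Given the dipoles, each isolated simple hit thus contributes to (5.4) an independent factor $1-2^{-m}(1-\cos\theta)$. The product of these factors is at most $\exp(-c'r\theta^2)\le\exp(-c'L)$. This proves the claim.

*Step 3. The exceptional levels.* Put

$$\mathcal B_\theta=\big\{t\in J:B_{\ell_0/4}(\theta h_t)\ge n^{-(m+1)2^m}\big\}.$$

By (5.3), $|\varphi(x,\theta)|\ll n^{-m-1}$ unless $g(x)\in\mathcal B_\theta$. By Lemma 8 and Step 2,

$$s,t\in\mathcal B_\theta\quad\text{implies}\quad|t-s|<\sigma\ \text{ or }\ |t-s|>\rho .\tag{5.5}$$

So $\mathcal B_\theta$ meets each interval of length $\rho$ in a set of diameter at most $\sigma$. Since $g(X_1,\ldots,X_m)$ is uniform, (5.1) gives

$$M\,P\big(g(X_1,\ldots,X_m)\in\mathcal B_\theta\big)\le2M\sigma/\rho\le2L^{25m/\alpha}.\tag{5.6}$$

It remains to gain a small power of $n$ at these levels.

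*Step 4.* Let $\Theta$ be the set of $\theta\in[-\pi,\pi]$ such that $\binom{n-d}{m-d}\theta\in\Theta_u$ for some $1\le d\le m$. Its measure is $\ll1/u$. We claim that for $\theta\notin\Theta$ and almost all $x$ with $t=g(x)\in\mathcal B_\theta\cap J'$,

$$|\varphi(x,\theta)|\ll L^{-26m/\alpha}.\tag{5.7}$$

Put $\tau(t)=P(h_t(z_1,\ldots,z_m)\ne0)$. This is a continuous function of $t$. By (3.2), $\tau(s)+\tau(t)\ge|t-s|$ for $s,t\in J$ with $|t-s|\le\delta_*$. Hence the zero set $J_0$ of $\tau$ in $J$ is finite. By the same inequality and compactness, $\tau(t)\gg\rho$ whenever $t\in J$ is farther than $\rho$ from every point of $J_0$.

At a point $t_0\in J_0$ we have $B_\ell(\theta h_{t_0})=1$ for all $\ell$, so $J_0\subset\mathcal B_\theta$. By (5.5) there are only two cases.

*a)* $\tau(t)\gg\rho$. We then put $t^*=t$, $d=m$ and $w=h_t$.

*b)* $|t-t_0|<\sigma$ for some $t_0\in J_0$. We then put $t^*=t_0$. Since $0<t_0<1$, the kernel $h_{t_0}$ is not a.s. constant. Let $d\ge1$ be the order of its highest non-zero Hoeffding component, and let $w$ be that component. For independent dipoles and observations we have a.s.

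$$w(z_1,\ldots,z_d)=h_{t_0}(z_1,\ldots,z_d,\delta_{X_{d+1}},\ldots,\delta_{X_m}).$$

This is an integer of modulus at most $2^d$. Its conditional expectation given the positive poles of the dipoles is $w$ evaluated at these poles, so it is non-zero with positive probability. That probability is bounded below, because $J_0$ is finite.

In both cases $w$ satisfies the hypothesis of Lemma 9 with $p\gg\rho$. Moreover, a.s.

$$N(t^*)=\binom{n-d}{m-d}\sum_{i_1<\ldots<i_d}w(X_{i_1},\ldots,X_{i_d})+\text{terms involving fewer than }d\text{ observations each}.\tag{5.8}$$

Write $f(t,\xi)e^{i\theta N(t)}=Fe^{i\theta N(t^*)}$. Then $|F|\le1$, and $F$ depends on $\xi$ only through its points in $[t-\sigma,t+\sigma]\subset J$. Choose $d$ disjoint groups in $\{m+1,\ldots,n\}$, of the sizes occurring in Lemma 9, and let $G$ now denote their union. Let $F'$ be defined like $F$, but using only the values $Y_S$ with $S\cap G=\emptyset$. By (3.1) and (5.1),

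$$P(F\ne F'\mid x)\ll\sum_{j=0}^{m-1}u^{2m+1}n^{m-j-1}\sigma^{1-j/m}\ll u^{2m+1}L^{12m}/n\le1/u .$$

Condition on the observations outside $G$, which determine $F'$, and apply (4.1) to the $d$ groups. By (5.8) the resulting phase is $\binom{n-d}{m-d}\theta\,w(\nu_1,\ldots,\nu_d)$. Lemma 9 gives

$$|\varphi(x,\theta)|\ll u^{-1}+(u\rho)^{-2^{-m-1}}\ll u^{-2^{-m-2}}.$$

Now (5.7) follows from (5.1).

Finally we insert (5.6) and (5.7) into (5.2), using $|\varphi|\le1$ when $\theta\in\Theta$. This gives

$$\int_{1/H\le|\theta|\le\pi}|\Psi(\theta)|\,d\theta\ll Mn^{-m-1}+L^{25m/\alpha}\big(L^{-26m/\alpha}+u^{-1}\big)\ll1/L .$$

Proposition 11, and with it Theorem 1, is proved. ∎

## 6. PROOF OF THEOREM 3

Condition (2.1) is no longer assumed. Fix $y>0$, and put $\delta=y/M$ and $I_t=(t,t+\delta]$. Then

$$V_n(y):=\frac1M\sum_{k=0}^M(D_k-y)^+=\int_0^{1-\delta}1\{\xi(I_t)=0\}\,dt=1-\frac{M+1}M\int_0^y(1-R_n(s))\,ds .\tag{6.1}$$

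One observation enters $mM/n$ values, and each value lies in $I_t$ for a set of $t$ of measure at most $\delta$. So changing one observation changes $V_n(y)$ by at most $my/n$. The bounded differences inequality [14] gives

$$P(|V_n(y)-EV_n(y)|>\varepsilon)\le2\exp\big(-2n\varepsilon^2/(my)^2\big).$$

Hence $V_n(y)-EV_n(y)\to0$ a.s.

Clearly *i)* implies *ii)*, and by (6.1) *ii)* implies

$$EV_n(y)\to e^{-y}\qquad\text{for all }y>0.\tag{6.2}$$

Conversely, (6.2) gives a.s. convergence of the last integral in (6.1) for all rational $y$. Since the $R_n$ are distribution functions and the limit law is continuous, *i)* follows. It remains to prove (2.3) and the equivalence of (6.2) and *iii)*.

*A lower bound.* Let $\mathcal N(s)$ be an independent Poisson variable of mean $s$. For $0\le t\le1-\delta$ let $v_t(s)$ be the probability that $X_1,\ldots,X_{\mathcal N(s)}$ produce no value in $I_t$. Let $Z_t(s)$ be the number of values in $I_t$ which a further observation $X_0$ forms with $m-1$ of these points. Then

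$$v_t'(s)=-P(\text{no value in }I_t\text{ without }X_0,\ Z_t(s)\ge1).$$

For a Poisson process, an increasing and a decreasing event are negatively correlated (Harris' inequality, [12, Theorem 20.4]). Applying this conditionally on $X_0$ we get $v_t'(s)\ge-v_t(s)P(Z_t(s)\ge1)$. Also,

$$P(Z_t(s)\ge1)=\frac{\delta s^{m-1}}{(m-1)!}-E(Z_t(s)-1)^+ .$$

Integration gives

$$v_t(n)\ge\exp\Big(-\frac{\delta n^m}{m!}+\int_0^nE(Z_t(s)-1)^+ds\Big).$$

Now $\delta n^m/m!\to y$, and

$$|v_t(n)-P(\xi(I_t)=0)|\le\delta\,E\Big|\binom{\mathcal N(n)}m-\binom nm\Big|\to0 .$$

Hence

$$EV_n(y)\ge e^{-y}(1+\Gamma_n(y))-o(1),\qquad\Gamma_n(y)=\int_0^{1-\delta}\!\!\int_0^nE(Z_t(s)-1)^+\,ds\,dt\ge0 .\tag{6.3}$$

This proves (2.3).

*Condition iii) implies (6.2).* Call $x\in\Omega^m$ *good* if

$$n^{m-\operatorname{card}T}\,P_{x_T}\big([g(x)-\delta,g(x)+\delta]\big)\le\varepsilon_n$$

for every non-empty proper subset $T$ of $\{1,\ldots,m\}$. By (2.4) we can choose $\varepsilon_n\to0$ so that $(X_1,\ldots,X_m)$ is good with probability tending to one.

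Let $\Lambda_t$ be the expected number of $m$-sets which are good and have their value in $I_t$. Then $\Lambda_t\le y$ and $\int_0^{1-\delta}\Lambda_t\,dt\to y$. Apply (3.3) to these sets. Goodness gives $\Delta\le2^m\varepsilon_ny$, and $\bar p\le m^2y/n$. So $P(\xi(I_t)=0)\le e^{-\Lambda_t+o(1)}$ uniformly in $t$. It follows that $\limsup EV_n(y)\le e^{-y}$. Together with (6.3) this is (6.2).

*Relation (6.2) implies iii).* By (6.3) we have $\Gamma_n(2)\to0$. Let $C_i=(i/M,(i+1)/M]$, let $C$ be the cell containing $Y$, and put $n'=\lfloor n/4\rfloor$. Let $Z(C_i)$ be the number of $m$-sets $S$ with $1\in S\subset\{1,\ldots,n'\}$ and $Y_S\in C_i$.

For $y=2$ we have $C_i\subset I_t$ whenever $(i-1)/M\le t\le i/M$. For large $n$ and $s\ge n/2$ we have $P(\mathcal N(s)\ge n')\ge1/2$. Using $(Z-1)^+\ge\frac12Z\,1\{Z\ge2\}$ and symmetry, we obtain

$$\Gamma_n(2)\ge\frac n{4M}\sum_{i=1}^{M-2}E(Z(C_i)-1)^+\ge\frac n{8M}\binom{n'-1}{m-1}\Big(P(Z(C)\ge2)-\frac2M\Big).$$

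Therefore

$$P(Z(C)\ge2)\to0 .\tag{6.4}$$

We show by downward induction on $j=m-1,\ldots,1$ that

$$\beta_j:=n^{m-j}P_{(X_1,\ldots,X_j)}(C)\to0\quad\text{in probability.}\tag{6.5}$$

Condition on $x=(X_1,\ldots,X_j)$ and on $C$. Call $x'\in\Omega^{m-j}$ *admissible* if $g(x,x')\in C$ and

$$n^{m-j-\operatorname{card}T}\,P_{(x,x'_T)}(C)\le1$$

for every non-empty proper subset $T$ of the coordinates of $x'$. For $j=m-1$ the last condition is empty.

The conditional law of $(X_{j+1},\ldots,X_m)$ is the product law conditioned on $g(x,\cdot)\in C$. By the induction hypothesis this vector is admissible with probability tending to one. So, with probability tending to one, the admissible set has product measure at least $\frac12P_x(C)$.

Let $Z'$ count the admissible $(m-j)$-subsets of $X_{m+1},\ldots,X_{n'}$, and let $\gamma$ be its conditional mean. On the event just described, $\gamma\gg\beta_j$. By admissibility the conditional second moment of $Z'$ is at most $\gamma^2+2^m\gamma$. Thus $Z'\ge1$ with conditional probability at least $\gamma/(\gamma+2^m)$. Since $Z'\ge1$ implies $Z(C)\ge2$, (6.4) gives $\gamma\to0$ in probability. This proves (6.5).

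Finally, for small $r$ take the largest $n$ with $1/M\ge r$. Then $r^{-(1-j/m)}\ll n^{m-j}$, and $[Y-r,Y+r]$ lies in the union $C^*$ of $C$ and its two neighbours. Given $x=(X_1,\ldots,X_j)$, the cell $C$ equals $C_i$ with probability $P_x(C_i)$. Hence $E\big(P_x(C^*)/P_x(C)\big)\le3$. This ratio is therefore bounded in probability, and (2.4) follows from (6.5). ∎
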